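# On the divergence of principal component predictions for functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the prediction algorithm of Aue, Dubart Norinho and Hörmann, which fits a vector autoregression to estimated principal component scores and selects order and dimension by a functional final prediction error criterion. It is shown that their population error bound has no sample counterpart under their assumptions. For a Baire-generic first-order functional autoregression with bounded innovations and trace class operator, there is a subsequence of sample sizes along which the minimized criterion tends to zero, the mean squared error it is meant to estimate tends to infinity, and the forecast diverges at nearly the rate $\sqrt n$ or faster. This happens for any prescribed search range that allows three lags, uses $o(n)$ regressors and lets the dimension grow, however slowly. Vanishing thresholds on the eigenvalues or their gaps do not prevent it. A threshold rule that is consistent with one lag produces divergent forecasts for every fixed order $p\ge2$. The same holds for Gaussian processes in every Schatten class of index greater than two. The cause is identified by an exact finite-sample limit, in which the fitted model inverts the regression of the past on the present. For bounded orders, a threshold on the lagged design restores the validity of the criterion.

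## 1 Introduction

Curves recorded over consecutive days or years are commonly forecast in three steps. They are reduced to $d$ functional principal component (FPC) scores, a vector autoregression (VAR) of order $p$ is fitted to the scores, and the predicted scores are turned back into a curve. Aue, Dubart Norinho and Hörmann (2015), henceforth ADH, made this procedure automatic with their functional final prediction error criterion, fFPE. For functional autoregressive (FAR) processes with Hilbert–Schmidt operators, they proved that the error of the population predictor approaches the optimal value as $d\to\infty$. Both this bound and the derivation of fFPE treat the eigenfunctions as known. Versions of the criterion have since been used for moving averages (Aue and Klepsch, 2017) and for partially observed curves (Jiao, Aue and Ombao, 2019).

The existing theory suggests that estimating the eigenfunctions is harmless if $d$ is chosen cautiously. Bosq (2000) proved consistency of the first-order predictor when $d$ grows at a rate tied to the spectrum. Hörmann and Kidziński (2015) removed the spectral assumptions by keeping only those components whose empirical eigenvalues exceed a slowly vanishing threshold. Paparoditis (2018) let both $p$ and $d$ grow in a sieve bootstrap, at rates that depend on the process. Otto and Salish (2026) obtained consistent selection over bounded ranges of $p$ and $d$ in a functional factor model. Mas and Roche (2026) derived minimax rates for FAR(1) prediction under regularity conditions, using a ridge estimator.

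None of these results covers the ADH algorithm with a growing search range. The following questions are therefore considered here.

1. Is the automatic procedure consistent if the dimension is allowed to grow only very slowly?
2. Do the eigenvalue thresholds that protect the first-order predictor also protect higher orders?
3. If not, which quantity has to be controlled?

The first two questions are answered in the negative in Section 3, and the third is taken up in Section 4. ADH set dynamic principal components aside because these depend on future observations. It turns out that ordinary empirical scores depend on the future too. The dependence is very weak, but least squares can magnify it without limit when the lagged scores are nearly collinear. The fit is then almost perfect, except at the end of the sample, where the forecast is made.

Several ingredients have precedents. A term that averages neighboring factors against the autocovariances of the noise appears in Bai's (2003) expansion of estimated factors, where it is negligible. Onatski and Wang (2021) showed that highly persistent high-dimensional noise creates spurious principal components. Autoregressions with collinear lags were studied by Hörmann and Nisol (2021) and Forni et al. (2023), who obtained positive results. The use of Baire category to show that inconsistency is typical goes back to Freedman (1965). The magnification effect, its exact limit and its consequences for fFPE appear to be new.

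The scope of the results should be kept in mind. Genericity is a topological notion, and divergence is proved along a subsequence. Nothing is claimed for processes with a prescribed regular eigenvalue decay, and no numerical study is reported.

Section 2 fixes the notation, Section 5 concludes, and all proofs are collected in Appendix A.

## 2 Methodology

Let $H=L^2([0,1])$ and consider the stationary FAR(1) process
$$Y_k=\Psi(Y_{k-1})+\varepsilon_k,\qquad k\in\mathbb Z,$$
where $\|\Psi\|_{\mathcal L}<1$ and the innovations are i.i.d. and centered. The smallest attainable mean squared prediction error is $\sigma^2=E\|\varepsilon_k\|^2<\infty$. As in Section 3 of ADH, the mean is taken to be known and equal to zero.

Write $C$ for the covariance operator of $Y_k$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat v_1,\hat v_2,\ldots$ be the eigenvalues and eigenfunctions of $\hat C=n^{-1}\sum_{k=1}^n\langle Y_k,\cdot\rangle Y_k$.

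**Algorithm 1 (ADH).** Fix $p,d\ge1$.

1. Compute the scores $\mathbf Y_k=(\langle Y_k,\hat v_1\rangle,\ldots,\langle Y_k,\hat v_d\rangle)'$.
2. Regress $\mathbf Y_{k+1}$ on $\mathbf Y_k,\ldots,\mathbf Y_{k-p+1}$ by least squares, using $k=p,\ldots,n-1$.
3. Read the coefficient matrices as operators $\hat\Psi_1,\ldots,\hat\Psi_p$ in the basis $\hat v_1,\ldots,\hat v_d$, and predict $\hat Y_{n+1}=\sum_{j=1}^p\hat\Psi_j(Y_{n+1-j})$.

Let $\hat\Sigma$ be $n^{-1}$ times the sum of the outer products of the residuals. The pair $(p,d)$ is selected by minimizing
$$\mathrm{fFPE}(p,d)=\frac{n+pd}{n-pd}\operatorname{tr}(\hat\Sigma)+\sum_{\ell>d}\hat\lambda_\ell .$$
The criterion was derived as an approximation to the error of the fitted model on an independent realization $(Y_k^\circ)$. Given the sample, this error is
$$\mathrm{MSE}(p,d)=E\Big[\big\|Y^\circ_{n+1}-\textstyle\sum_{j=1}^p\hat\Psi_j(Y^\circ_{n+1-j})\big\|^2\,\Big|\,Y_1,\ldots,Y_n\Big].$$

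For $k<n$, let $\hat Y_{k+1}$ be the forecast obtained when only $\mathbf Y_1,\ldots,\mathbf Y_k$ enter Steps 2 and 3, the eigenfunctions still being computed from the whole sample. ADH calibrate their prediction bands on the errors of these forecasts. Put
$$\mathrm{RES}(p,d)=\max_{n/2\le k<n}\|Y_{k+1}-\hat Y_{k+1}\|.$$
A pair $(p,d)$ is called *well defined* if $\hat\lambda_d>\hat\lambda_{d+1}$ and all the least squares problems just described, for $n/2\le k\le n$, have unique solutions.

## 3 Divergent predictions for functional autoregressions

### 3.1 How the scores anticipate the next observation

The score series are eigenvectors of the Gram matrix $K=(\langle Y_j,Y_k\rangle)_{j,k\le n}$. Suppose that the curves consist of a low-dimensional part $y_k$ and a faint, high-dimensional, slightly autocorrelated noise. The noise adds an approximately tridiagonal matrix to $K$. Up to a change of basis, the leading scores then become
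$$y_k+\epsilon\Lambda^{-1}(y_{k-1}+y_{k+1}),\qquad \Lambda=\sum_{k=1}^ny_ky_k',$$
with $\epsilon$ small. If part of $y_k$ repeats part of $y_{k-1}$, a regression on lagged scores can cancel the leading terms and rescale what remains. This exposes $y_{k+1}$.

To make this precise, let $(X_k)$ be a stationary causal VAR(1) process in $\mathbb R^q$ whose centered, square integrable innovations have a density. Let $\Theta$ be an invertible diagonal matrix. Fix $n$. For $0<t<1$, choose any $s=s(t)\in(0,t]$ and put
$$\kappa=e^{-1/t},\qquad \epsilon=s^2\kappa .$$
Let $\zeta_k\in\mathbb R^q$, $F_k\in\mathbb R^n$ and $\eta_k\in\mathbb R^N$ be i.i.d. sequences, independent of each other and of $(X_k)$, of one of two types.

- *Bounded noise.* The vectors $\zeta_k$ and $F_k$ are uniform on unit balls, $N=\lceil1/t\rceil$, and $\eta_k$ is uniform on the $2N$ signed coordinate vectors.
- *Gaussian noise.* The vectors $\zeta_k$, $F_k$ and $\sqrt N\eta_k$ are standard normal, and $N=\lceil\kappa^{-2}t^{-6}\rceil$.

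With $W_k=\sum_{j\ge0}\kappa^j\eta_{k-j}$, define
$$Y_k=\big(X_k,\ \ \Theta X_{k-1}+\epsilon t\,\zeta_k,\ \ \sqrt\epsilon\,t\,F_k,\ \ sW_k\big).\tag{3.1}$$
The entries are read as coefficients in an orthonormal basis $(e_j)$ of $H$. This is an FAR(1) process. Finally, let
$$\hat R=\Big(\sum_{k=1}^nX_{k-1}X_k'\Big)\Big(\sum_{k=1}^nX_kX_k'\Big)^{-1}$$
be the coefficient matrix of the reverse regression of $X_{k-1}$ on $X_k$.

**Theorem 3.1.** *Consider (3.1) with $d\ge2q$ and $n\ge18qpd$. Let $t\to0$ with $n$ fixed. Then $(p,d)$ is well defined with probability tending to one, and the following limits hold in probability.*

*(i) If $p\ge3$, then $\mathrm{fFPE}(p,d)\to0$, $\mathrm{RES}(p,d)\to0$, $\mathrm{MSE}(p,d)\to\infty$ and*
$$\hat Y_{n+1}\to(\hat R^{-1}X_n,\ \Theta X_n,\ 0,\ 0).$$

*(ii) If $p\le2$, then $\mathrm{fFPE}(p,d)$ has an almost surely positive limit.*

The proof is given in Sections A.1 and A.2.

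In the limit, the algorithm predicts the value of $X_{n+1}$ from which the reverse regression would reproduce $X_n$ exactly. Suppose, for example, that $(X_k)$ is scalar standard Gaussian white noise, so that $\hat R$ is the sample autocorrelation. A sensible forecast is $\hat RX_n$, of order $n^{-1/2}$. The algorithm returns $X_n/\hat R$, which is asymptotically $\sqrt n$ times a Cauchy variable.

### 3.2 Generic divergence

The process (3.1) depends on $n$. It is shown next that the same behavior occurs for fixed processes, and indeed for topologically typical ones.

Fix $\rho\in(0,1)$ and weights $\tau_j\ge1$. Write $\|\cdot\|_r$ for the Schatten norm, that is, the $\ell^r$ norm of the singular values. Identify a process with its operator and its innovation law, and consider two classes, in both of which $\|\Psi\|_{\mathcal L}\le\rho$.

- In the class $\mathcal B$, $\|\Psi\|_1<\infty$ and $\sum_j\tau_j^2\langle\varepsilon_k,e_j\rangle^2\le1$ almost surely.
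- In the class $\mathcal G_r$, where $2<r<\infty$, $\|\Psi\|_r<\infty$ and the innovations are Gaussian.

The distance between two processes is the corresponding Schatten distance of the operators plus the 2-Wasserstein distance of the innovation laws. Both classes are complete. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

**Theorem 3.2.** *Let $a_n\to\infty$ with $a_n=o(\sqrt n)$, let $0<b_n\to0$, and put $\mathcal M_n=\{(p,d):pd\le n/a_n\}$. For a generic process in $\mathcal B$, and for a generic process in $\mathcal G_r$, the eigenvalues of $C$ are distinct and the innovation covariance operator is injective. Moreover, along a subsequence of sample sizes and with probability tending to one, all pairs in $\mathcal M_n$ are well defined and there is $d^*\le a_n$ with the following properties.*

*(a) $\hat\lambda_\ell-\hat\lambda_{\ell+1}>1/a_n$ for all $\ell\le d^*$, and $\sum_{\ell>d^*}\hat\lambda_\ell<b_n$.*

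*(b) Every $(p,d)\in\mathcal M_n$ with $p\ge3$ and $d\ge d^*$ satisfies*
$$\mathrm{fFPE}(p,d)<b_n,\qquad \mathrm{RES}(p,d)<b_n,\qquad \mathrm{MSE}(p,d)>\frac1{b_n},\qquad\|\hat Y_{n+1}\|>\frac{\sqrt n}{a_n}.$$

*(c) If $(p,d)$ is as in (b), and $(\bar p,\bar d)\in\mathcal M_n$ has $\bar p\le2$ or $\bar d<d^*$, then $\mathrm{fFPE}(p,d)<b_n\,\mathrm{fFPE}(\bar p,\bar d)$.*

*(d) The pair $(2,d^*)$ also satisfies $\|\hat Y_{n+1}\|>\sqrt n/a_n$.*

The proof is given in Section A.3.

The sequence $a_n$ may grow arbitrarily slowly and $b_n$ may vanish arbitrarily fast. The generic set depends on both. Every process in $\mathcal B$ satisfies the assumptions of the population bound in Theorem 3.2 of ADH. Since $\rho$ and $(\tau_j)$ are arbitrary, neither weak dependence nor smooth innovations help.

The usual diagnostics give no warning. By (a), the first $d^*$ components are well separated and explain virtually all of the variance. By (b), the residuals from the second half of the sample, on which a prediction band would be calibrated, are virtually zero.

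### 3.3 Consequences for model and dimension selection

**Corollary 3.1.** *Let $P_n\ge3$, $D_n\to\infty$, $P_nD_n=o(n)$ and $0<\mu_n\to0$. For a generic process in $\mathcal B$ or $\mathcal G_r$, the following hold along a subsequence with probability tending to one.*

*(i) Every minimizer of fFPE over $p\le P_n$ and $d\le D_n$ satisfies*
$$\mathrm{fFPE}<e^{-n},\qquad\mathrm{MSE}>e^n,\qquad\|\hat Y_{n+1}\|>\sqrt n/\log n .$$
*This remains true if the search is confined to those $d$ for which the first $d$ empirical eigenvalues, or the first $d$ gaps, exceed $\mu_n$.*

*(ii) Let $d$ be the largest index with $\hat\lambda_d\ge\mu_n\hat\lambda_1$, or the smallest index for which a proportion $1-\mu_n$ of the variance is explained. Then $\|\hat Y_{n+1}\|>\sqrt n/\log n$ for each fixed $p\ge2$.*

The restriction to $p\ge2$ in (ii) is essential. Hörmann and Kidziński (2015) proved that the first rule in (ii) makes the first-order FPC predictor consistent for every FAR(1) process with $\|\Psi\|_{\mathcal L}<1$ and four moments, provided $\sqrt n\mu_n\to\infty$. They also observed that this extends to higher orders if the lags are stacked before the dimension is reduced. The corollary shows that these two operations cannot be interchanged.

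A heavier penalty of BIC type does not help either. Suppose that a deterministic penalty is added to $\log(\operatorname{tr}(\hat\Sigma)+\sum_{\ell>d}\hat\lambda_\ell)$. If $b_n$ is chosen small enough, Theorem 3.2(c) shows that the minimizer is still one of the pairs in (b).

## 4 A safeguard

The eigenvalues $\hat\lambda_\ell$ describe the conditioning of a single score vector, whereas the regression uses $p$ of them. Let $\hat\gamma(p,d)$ be the smallest eigenvalue of $n^{-1}\sum_{k=p}^{n-1}\mathbf Z_k\mathbf Z_k'$, where $\mathbf Z_k=(\mathbf Y_k',\ldots,\mathbf Y_{k-p+1}')'$. A routine argument shows that it suffices to apply the threshold of Hörmann and Kidziński to this quantity.

**Theorem 4.1.** *Let $(Y_k)$ be as in Section 2, with $0<E\|\varepsilon_k\|^4<\infty$. Fix $p_{\max}\ge1$, let $\mu_n\to0$ with $\sqrt n\mu_n\to\infty$, and put $\mathcal A_n=\{(p,d):p\le p_{\max},\ \hat\gamma(p,d)\ge\mu_n\}$. Then*
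$$\max_{(p,d)\in\mathcal A_n}|\mathrm{fFPE}(p,d)-\mathrm{MSE}(p,d)|\xrightarrow{P}0,$$
*and the minimizer of fFPE over $\mathcal A_n$ satisfies $\mathrm{MSE}\xrightarrow{P}\sigma^2$.*

The proof is given in Section A.4.

## 5 Conclusions

Under the assumptions of ADH, the population bound for VAR prediction of FPC scores cannot be upgraded to a consistency theorem for the automatic algorithm. This remains so for any prescribed growth of the dimension and any vanishing eigenvalue threshold, within the search ranges of Corollary 3.1. The criterion is drawn to the models that fail, because these use future observations to fit the sample. Checking the conditioning of the lagged design removes the effect.

Two cases are left open. The first is that of Gaussian processes with a Hilbert–Schmidt operator, for which the Gaussian noise in (3.1) is not a small perturbation. The second is that of regularly decaying eigenvalues.

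## A Theoretical considerations

For a vector series $(x_k)$, the matrix with rows $x_1',\ldots,x_n'$ is denoted by $x$, and its $i$th column by $x_{\cdot i}$. Put
$$y_k=(X_k,\Theta X_{k-1})\in\mathbb R^{2q},\qquad\Lambda=y'y,\qquad m=d-2q .$$
Let $T$ be the $n\times n$ matrix with ones directly above and below the diagonal and zeros elsewhere. Its eigenvalues are distinct and lie in $(-2,2)$.

The vector $(X_0,\ldots,X_n)$ has a density, so a nonzero polynomial in its entries is almost surely nonzero. One consequence will be used below.

**(H)** Any $j$ consecutive lags of $X$ are almost surely linearly independent over $qj$ consecutive time points, provided all indices lie in $\{0,\ldots,n\}$.

Indeed, if the $q$ coordinates of $X$ are unit impulses suitably placed $j$ steps apart, the matrix in question is a permutation matrix.

### A.1 The structure of the scores

The first lemma shows that the limiting regression has full rank.

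**Lemma A.1.** *Let $p\ge3$, $d\ge2q$ and $n\ge6qpd$. Almost surely, $\Lambda$ and $\hat R$ are invertible, and the compression of $T$ to the orthogonal complement of the columns of $y$ has distinct eigenvalues $\omega_1>\cdots>\omega_{n-2q}$. Let the columns of $\phi$ be its first $m$ unit eigenvectors and put $f=FF'\phi$. Then, almost surely, the $pd$ components of*
$$\xi_k=(X_{k+1},\ldots,X_{k-p-1};\ \phi_k,\phi_{k-1};\ \zeta_{k-1},\ldots,\zeta_{k-p+3};\ f_{k-1},\ldots,f_{k-p+2})$$
*are linearly independent as functions of $k$ on $p<k\le n/2-1$. For $p=3$ the group of $\zeta$'s is empty.*

*Proof.* Suppose that the $i$th coordinate of $X$ is a unit impulse at time $2i-1$. The columns of $y$ then span the first $2q$ coordinate vectors, and the compression is a smaller copy of $T$. Hence $\det\Lambda$ and the discriminant of the compression are nonzero rational functions of $X_0,\ldots,X_n$. If instead the $i$th coordinate is the indicator of $\{3i-2,3i-1\}$, then $\sum_kX_{k-1}X_k'=I$. This proves the first assertion.

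Let $n_1=p+2m+q(p+3+2m)$. It is shown next that the first two groups in $\xi_k$ are independent on $p<k\le n_1$.

The eigenvectors satisfy $(T-\omega_i)\phi_{\cdot i}=yc_i$ for some $c_i=(c_{i1},c_{i2})\in\mathbb R^{2q}$. Almost surely $c_i\ne0$, because none of the $n$ eigendirections of $T$ is orthogonal to the columns of $y$. With $B$ denoting the backshift, it follows that
$$\pi_i(B)\phi_{k,i}=\chi_i(B)'X_k,\qquad3\le k\le n,$$
where $\pi_i(x)=1-\omega_ix+x^2$ and $\chi_i(x)=x(c_{i1}+x\Theta c_{i2})$. Suppose that
$$\sum_{i=1}^m(\alpha_i+\beta_iB)\phi_{k,i}+g(B)'X_k=0,\qquad p<k\le n_1,$$
with real coefficients and $g(x)=\sum_{j=-1}^{p+1}g_jx^j$. Apply $\pi(B)=\prod_i\pi_i(B)$. The result is a relation among $p+3+2m$ consecutive lags of $X$, valid at the $q(p+3+2m)$ times $p+2m<k\le n_1$. By (H),
$$\sum_{i=1}^m(\alpha_i+\beta_ix)\frac{\pi(x)}{\pi_i(x)}\chi_i(x)+\pi(x)g(x)\equiv0 .$$
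A root $x_i$ of $\pi_i$ is not real, since $|\omega_i|<2$, and it is not a root of any other $\pi_j$. Also $\chi_i(x_i)\ne0$, since $c_i$ is real and nonzero. Evaluation at $x_i$ gives $\alpha_i=\beta_i=0$. It follows that $g=0$.

Now fix $X_0,\ldots,X_n$. The minors of the full design are polynomials in $(\zeta,F)$, so it suffices to exhibit one value with full rank. Put $n_2=n_1+q(p-3)+m(p-2)$ and note that
$$n_2=p+pd+2qm\le3qpd-1\le n/2-1 .$$
Replace $f$ for the moment by an arbitrary $n\times m$ matrix $f^0$. Choose the columns of $\zeta$ and $f^0$ to be unit impulses whose required lags are the distinct coordinate vectors with indices in $(n_1,n_2]$. The design is then block triangular and has full rank.

After a small multiple of $\phi$ is added to $f^0$, the rank is still full and $(f^0)'\phi$ is invertible. Take $F=(f^0,0)$. Then $f=f^0\{(f^0)'\phi\}$, whose lags span the same space as those of $f^0$. ∎

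Consider now the Gram matrix of (3.1). For both types of noise,
$$\langle\eta_j,\eta_k\rangle=1\{j=k\}+O_P(\kappa t^3),\qquad0\le j,k\le n .$$
In the bounded case the error is zero with probability tending to one, and in the Gaussian case it is $O_P(N^{-1/2})$. Since $W_k=\eta_k+\kappa\eta_{k-1}+O_P(\kappa^2)$, one obtains $WW'=I+\kappa T+O_P(\kappa t^3)$. With $\tilde y=y+\epsilon t(0,\zeta)$, this gives
$$K=s^2I+\tilde y\tilde y'+\epsilon G,\qquad G=T+t^2FF'+O_P(t^3).\tag{A.1}$$

By passing to almost surely convergent subsequences, the last error may be treated as $o(t^2)$. The remainder of Sections A.1 and A.2 is therefore deterministic, with $X$, $\zeta$ and $F$ fixed outside the null set of Lemma A.1. Note that $\epsilon$ and $\kappa$ are smaller than every power of $t$.

**Lemma A.2.** *For small $t$, one has $\hat\lambda_{2q}>\hat\lambda_{2q+1}>\cdots>\hat\lambda_n>0$. The first $2q$ eigenvectors of $K$ span the columns of a matrix*
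$$z=y+\epsilon Ty\Lambda^{-1}+\epsilon t(0,\zeta)+o(\epsilon t).\tag{A.2}$$
*With suitable signs, the next $m$ unit eigenvectors form a matrix $u\to\phi$ with $\tilde y'u=O(\epsilon)$. Their eigenvalues are $s^2+\epsilon\tilde\omega_i$, where $\tilde\omega_i\to\omega_i$. There are bounded vectors $\tilde c_i$ such that, for $1<k<n$,*
$$u_{k+1,i}+u_{k-1,i}-\tilde\omega_iu_{k,i}-\tilde c_i'z_k=-t^2f_{k,i}+o(t^2).\tag{A.3}$$

*Proof.* Put $\tilde K=K-s^2I$ and $\tilde\Lambda=\tilde y'\tilde y$. By Weyl's inequality, $2q$ eigenvalues of $\tilde K$ stay away from zero and the others are $O(\epsilon)$. Let $\Pi$ project onto the eigenvectors of the former.

The identity $\tilde K\tilde y\tilde\Lambda^{-1}=\tilde y+\epsilon G\tilde y\tilde\Lambda^{-1}$ shows that $(I-\Pi)\tilde y=O(\epsilon)$. Hence $(I-\Pi)\tilde K\tilde y=O(\epsilon^2)$. Therefore
$$z:=\Pi\tilde K\tilde y\tilde\Lambda^{-1}=\tilde y+\epsilon G\tilde y\tilde\Lambda^{-1}+O(\epsilon^2),$$
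which is (A.2).

Each of the remaining $n-2q$ eigenvectors satisfies
$$(G-\tilde\omega_i)u_{\cdot i}=\tilde y\tilde c_i,\qquad\tilde c_i=-\tilde y'u_{\cdot i}/\epsilon .$$
The left side is bounded, so $\tilde c_i$ is bounded. Any limit point of these eigenvectors is thus an ordered orthonormal eigenbasis of the compression in Lemma A.1. The eigenvalues of the compression are distinct, so convergence follows. Inserting (A.1) and $\tilde y=z+O(\epsilon)$ into the last display gives (A.3). ∎

### A.2 Proof of Theorem 3.1

Least squares is equivariant under invertible linear maps. The scores may therefore be replaced by the rows $S_k=(z_k,u_k)$ of $S=(z,u)$. The curve with coordinates $\mathbf s$ is
$$\sum_{k=1}^nY_k\,S_k'(S'S)^{-1}\mathbf s.\tag{A.4}$$
Since $S\to(y,\phi)$, $y'\phi=0$ and $Y_k\to(y_k,0,0)$, this linear map converges to $(\mathbf z,\mathbf u)\mapsto(\mathbf z,0,0)$. Moreover, $\sum_{\ell>2q}\hat\lambda_\ell\to0$.

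*Step 1: cancellation of the leading terms.* Split $z_k=(z_k^{(1)},z_k^{(2)})$ and $\Lambda^{-1}=(L_{ij})$ into blocks of size $q$. By (A.2), for $2\le k\le n$,
$$\Delta_k:=\epsilon^{-1}\big(z_k^{(2)}-\Theta z^{(1)}_{k-1}\big)=h_k+t\zeta_k+o(t),$$
where
$$h_k=(L_{21},L_{22})(y_{k+1}+y_{k-1})-\Theta(L_{11},L_{12})(y_k+y_{k-2})$$
and the terms in $y_{n+1}$ and $y_0$ are omitted.

From $\Lambda^{-1}\Lambda=I$ one gets $L_{21}=-L_{22}\Theta\hat R$. Hence $L_{21}$ and $L_{12}=L_{21}'$ are invertible, and
$$(L_{21},L_{22})y_{k+1}=L_{22}\Theta(X_k-\hat RX_{k+1}).$$
Omitting $y_{n+1}$ is thus the same as replacing $X_{n+1}$ by
$$X^*=\hat R^{-1}X_n .$$
Likewise, omitting $y_0$ is the same as replacing $X_{-1}$ by the solution of $L_{11}X_0+L_{12}\Theta X_{-1}=0$. These two replacements are made from now on. Then, for all $2\le k\le n$,
$$h_k=\sum_{j=-1}^3A_jX_{k-j},\qquad A_{-1}=L_{21},\qquad A_3=-\Theta L_{12}\Theta,$$
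with matrices $A_j$ that do not depend on $k$.

*Step 2: the limiting regressors.* Let $p\ge3$ and $p\le k\le n$. The vector $(z_k,\ldots,z_{k-p+1})$ is in one-to-one linear correspondence with $\Delta_k,\ldots,\Delta_{k-p+2}$ together with
$$\big(z^{(1)}_k,\ldots,z^{(1)}_{k-p+1},\Theta^{-1}z^{(2)}_{k-p+1}\big)=(X_k,\ldots,X_{k-p})+O(\epsilon).\tag{A.5}$$
From each $\Delta_{k-j}$, subtract the combination of the entries of (A.5) that matches the terms of $h_{k-j}$ in $X_k,\ldots,X_{k-p}$. What remains is
$$\begin{cases}A_{-1}X_{k+1}+o(1),&j=0,\\ t\zeta_{k-j}+o(t),&0<j<p-2,\\ A_3X_{k-p-1}+o(1),&j=p-2.\end{cases}$$
Multiply these by $A_{-1}^{-1}$, $t^{-1}$ and $A_3^{-1}$, respectively.

Keep $u_k$ and $u_{k-1}$. Replace $u_{k-2},\ldots,u_{k-p+1}$ by $-t^{-2}$ times the left side of (A.3) at the times $k-1,\ldots,k-p+2$.

Altogether, an invertible linear map that does not depend on $k$ has transformed $(S_k,\ldots,S_{k-p+1})$ into a vector converging to $\xi_k$.

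*Step 3: fit and forecast.* By Lemma A.1, the limiting design has full rank, even on the rows $k\le n/2-1$. All least squares solutions are therefore unique for small $t$, and in the new coordinates they converge.

The response $z_{k+1}$ converges to $(X_{k+1},\Theta X_k)$, which is an exact linear function of $\xi_k$. Its coefficients converge to this linear function. The coefficients for $u_{k+1}$ stay bounded and, by (A.4), do not contribute in the limit. Hence $\mathrm{fFPE}\to0$ and $\mathrm{RES}\to0$. Evaluation at $\xi_n$, whose first entry is $X^*$, gives $\hat Y_{n+1}\to(X^*,\Theta X_n,0,0)$.

*Step 4: the error on an independent realization.* The coordinates of an arbitrary curve $Y$ are $S'K^{-1}(\langle Y_k,Y\rangle)_{k\le n}$. Take $Y=(x,0,0,0)$ with $x\in\mathbb R^q$, so that the vector of inner products is $Xx$. By Lemma A.2, its $u$-coordinates are $O(\epsilon/s^2)=O(\kappa)$.

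Next, $Kz=z(\Lambda+s^2I)+O(\epsilon)$. The error term lies in the range of $\Pi$, on which $K^{-1}$ is bounded. Therefore
$$z'K^{-1}y=(\Lambda+s^2I)^{-1}\Lambda+O(\epsilon)=I-s^2\Lambda^{-1}+o(s^2).$$
The $z$-coordinates of $Y$ are consequently $x+o(1)$ and $-s^2L_{21}x+o(s^2)$.

Apply the transformation of Step 2 with these coordinates at the most recent lag and zeros at all other lags. The entry that stands for $X_{k+1}$ equals $-\kappa^{-1}(x+o(1))$. All other entries are $O(t^{-2})$. Since the coefficients converge,
$$\kappa\,\hat\Psi_1(x,0,0,0)\to-(x,0,0,0).$$
Let $\varepsilon^X$ be the innovation of $X$ at time $n$ in the independent realization. It is centered and independent of everything else in the prediction error. Thus, with the expectation taken over $\varepsilon^X$,
$$\mathrm{MSE}(p,d)\ge E\big\|(\hat\Psi_1-\Psi)(\varepsilon^X,0,0,0)\big\|^2\to\infty .$$
This proves (i).

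*Step 5: one or two lags.* For $p=1$, the limiting regressors are $(X_k,X_{k-1},\phi_k)$. For $p=2$, the argument of Step 2 gives
$$(X_{k+1}+JX_{k-3},\ X_k,\ X_{k-1},\ X_{k-2},\ \phi_k,\ \phi_{k-1}),\qquad J=A_{-1}^{-1}A_3.\tag{A.6}$$
Lemma A.1 applies with $p=3$, because $n\ge18qd$. As $J$ is invertible, it shows that both designs have full rank and that neither reproduces $X_{k+1}$ exactly. The residual sum of squares therefore has a positive limit, which proves (ii). ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.1

Let $X^{**}$ be the first block of the limit of $\hat Y_{n+1}$ for the pair $(2,2q)$. By Step 5, it is obtained by regressing $X_{k+1}$ on (A.6), with $m=0$ and $2\le k<n$, and evaluating at $k=n$. The next lemma determines the size of $X^*$ and $X^{**}$ for large $n$.

**Lemma A.3.** *Let $X_k=(X_k^0,w_k)$ be as in Section 3.1, with finite fourth moments. Suppose that $(X_k^0)$ is a VAR(1) process with invertible coefficient matrix, and that $(w_k)$ is scalar, i.i.d. and independent of $(X^0_k)$. For every $\delta>0$ there are $\theta,c>0$ such that, whenever $\|\Theta\|\le\theta$,*
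$$\liminf_{n\to\infty}P\big(\|X^*\|>c\sqrt n,\ \|X^{**}\|>c\sqrt n\big)\ge1-\delta .$$

*Proof.* Let $M=(M_{ij})$ be the inverse of the sample second moment matrix of $(X_k,X_{k-1})$. It does not depend on $\Theta$. The definitions in Steps 1 and 5 become
$$M_{21}X^*=-M_{22}X_n,\qquad J=-M_{21}^{-1}\Theta^2M_{21}',\qquad JX_{-1}=M_{21}^{-1}\Theta^2M_{11}X_0 .$$
Let $\Psi_0$ and $\Sigma_0$ be the coefficient matrix and the innovation covariance of $X^0$. Then
$$M_{21}=\operatorname{diag}(-\Psi_0'\Sigma_0^{-1},0)+O_P(n^{-1/2}).$$
A first-order expansion of the inverse shows that the last diagonal entry of $M_{21}$ is
$$-(Ew_1^2)^{-2}\,\frac1n\sum_{k=1}^nw_{k-1}w_k+O_P(n^{-1}).$$
After multiplication by $\sqrt n$, it has a nondegenerate normal limit.

Put $D=\operatorname{diag}(1,\ldots,1,\sqrt n)$. It follows that $DM_{21}$ and $DM_{21}'$ are $O_P(1)$. So is $(DM_{21})^{-1}$, because $DM_{21}$ is asymptotically block triangular with invertible diagonal blocks.

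The last coordinate of $DM_{21}X^*$ is $-\sqrt n\,(w_n/Ew_1^2+o_P(1))$. Since $w_n$ has a density, $\|X^*\|/\sqrt n$ is bounded away from zero in probability.

Let $\mathsf E$ be the matrix with rows $(JX_{k-3})'$, $2\le k<n$. Since $D$ and $\Theta$ commute,
$$\|J\|\le\|\Theta\|^2O_P(1),\qquad\|\mathsf E\|\le\|\Theta\|^2O_P(\sqrt n),$$
where the $O_P$ terms do not depend on $\Theta$. By the ergodic theorem, the design with rows $(X_{k+1},\ldots,X_{k-2})$ has smallest singular value at least $3c_0\sqrt n$, for some $c_0>0$, with probability tending to one. Choose $\theta$ so that $\|\mathsf E\|\le c_0\sqrt n$ with probability at least $1-\delta/2$ for all large $n$.

On these events, the design $\Xi$ of (A.6) has smallest singular value at least $2c_0\sqrt n$. The response matrix is the first block of $\Xi$ minus $\mathsf E$. Writing $\bar\xi$ for the vector (A.6) at $k=n$, one obtains
$$X^{**}=X^*+JX_{n-3}-\mathsf E'\,\Xi(\Xi'\Xi)^{-1}\bar\xi .$$
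The last term has norm at most $\|\bar\xi\|/2$. Hence $\|X^{**}\|\ge\|X^*\|/2-O_P(1)$, and the lemma follows. ∎

*Proof of Theorem 3.2.* Let $\mathcal P$ be either class. Let $E_n$ be the event that all pairs in $\mathcal M_n$ are well defined and that (a)–(d) hold for some $d^*\le a_n$.

*Openness.* Couple the innovations of two processes $Y$ and $\bar Y$ optimally and independently over time. Then
$$(1-\rho)\|Y_k-\bar Y_k\|_{L^2}\le\|\varepsilon_k-\bar\varepsilon_k\|_{L^2}+\|\Psi-\bar\Psi\|_{\mathcal L}\|Y_k\|_{L^2}.$$
The law of the sample and its second moments therefore depend continuously on the process.

Being well defined is an open condition on the sample. Where it holds, all quantities in (a)–(d) are jointly continuous in the process and the sample. As all inequalities are strict, $E_n$ corresponds to an open subset of $\mathcal P\times H^n$. By the portmanteau theorem, $P(E_n)$ is lower semicontinuous on $\mathcal P$. Hence the sets
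$$U_j=\bigcup_{n\ge j}\{P(E_n)>1-1/j\}$$
are open.

*Density.* Start from any process in $\mathcal P$ and make four choices in turn.

First, project its operator and innovations onto $e_1,\ldots,e_{q-1}$, with $q$ large, and shrink both slightly. Perturb the resulting matrix to make it invertible. Add a small independent noise to the innovations, and put a small independent white noise $w_k$ on $e_q$. These noises are uniform on balls for $\mathcal B$ and Gaussian for $\mathcal G_r$. The result is an arbitrarily close process $X$ as in Lemma A.3, which satisfies the inequalities defining $\mathcal P$ with room to spare.

Second, note that if $V$ is positive definite, then $DVD$ has distinct eigenvalues for almost every diagonal matrix $D$. Indeed, the discriminant is a polynomial in $D$. It is nonzero, as is seen by induction on the dimension upon setting the last entry of $D$ to zero. After a slight rescaling of the coordinates of $X$, the covariance matrix of $X_k$ therefore has distinct eigenvalues, and so has that of $y_k$ for almost every $\Theta$. Choose such a $\Theta$ with arbitrarily small trace norm, and small enough for Lemma A.3 with $\delta=1/(3j)$.

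Third, choose $n\ge j$ so large that $a_n\ge36q^2$ and that the following hold with probability at least $1-1/(2j)$:

- the eigenvalues of $\Lambda/n$ and the gaps between them exceed $2/a_n$;
- $\|X^*\|$ and $\|X^{**}\|$ exceed $2\sqrt n/a_n$.

This is possible by the ergodic theorem and Lemma A.3.

Fourth, form the process (3.1), with bounded noise for $\mathcal B$ and Gaussian noise for $\mathcal G_r$. In the bounded case, take $s(t)$ small enough for the constraint on the innovations. The operator differs from that of $X$ by the blocks $\Theta$ and $\kappa I_N$. In the bounded case $N\kappa\to0$, and in the Gaussian case $N\kappa^r\to0$ because $r>2$. For small $t$, the process thus lies in $\mathcal P$, at distance at most $\|\Theta\|_1+o(1)$ from $X$.

Take $d^*=2q$ and let $t\to0$. Property (a) follows from (A.1). Theorem 3.1 applies to $(p,\max\{d,2q\})$ for each of the finitely many $(p,d)\in\mathcal M_n$. It gives (b), and Step 5 gives (d).

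Pairs with $d<2q$ are well defined by (a) and because their designs are submatrices of those for $d=2q$. They satisfy $\mathrm{fFPE}(p,d)\ge\hat\lambda_{2q}$, which has a positive limit. Together with Theorem 3.1(ii), this gives (c). Hence $P(E_n)>1-1/j$ for small $t$, and $U_j$ is dense.

On $\bigcap_jU_j$ one has $\limsup_nP(E_n)=1$.

It remains to treat the two spectral properties. The condition that the first $j$ eigenvalues of $C$ be positive and distinct is open. So is the condition that $e_1,\ldots,e_j$ lie at distance less than $1/j$ from the range of the innovation covariance operator. Both hold for the processes $X$ above once $q\ge j$, so both are dense. Intersecting over $j$ gives distinct eigenvalues and a dense range, hence injectivity. ∎

*Proof of Corollary 3.1.* Apply Theorem 3.2 with
$$a_n=\min\Big\{D_n,\ \frac n{P_nD_n},\ \mu_n^{-1/2},\ \log n\Big\},\qquad b_n=\min\{\mu_n^2,e^{-n}\}.$$
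Each search range in (i) is contained in $\mathcal M_n$, and by (a) it contains $(3,d^*)$. By (c), every minimizer is one of the pairs in (b).

For (ii), $\hat\lambda_1$ and $\operatorname{tr}(\hat C)$ converge to positive constants. By (a), both rules then select exactly $d^*$. The claim follows from (d) for $p=2$ and from (b) for $p\ge3$. ∎

### A.4 Proof of Theorem 4.1

Let $(p,d)\in\mathcal A_n$ and regard $\hat{\boldsymbol\Psi}=(\hat\Psi_1,\ldots,\hat\Psi_p)$ as an operator from $H^p$ to $H$. The fitted values of a regression have a sum of squares no larger than that of the responses. Hence
$$\mu_n\|\hat{\boldsymbol\Psi}\|_2^2\le\operatorname{tr}(\hat C).$$
Taking the trace of the matrix that defines $\hat\gamma(p,d)$ gives $d\mu_n\le\operatorname{tr}(\hat C)$. Thus $pd/n\to0$ in probability, uniformly on $\mathcal A_n$. Consequently, again uniformly,
$$\mathrm{fFPE}(p,d)=\frac1n\sum_{k=p}^{n-1}\big\|Y_{k+1}-\hat{\boldsymbol\Psi}(Y_k,\ldots,Y_{k-p+1})\big\|^2+o_P(1).$$

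The average on the right and $\mathrm{MSE}(p,d)$ are the same quadratic function of $\hat{\boldsymbol\Psi}$, evaluated at the sample and at the population second moments of $(Y_{k+1},\ldots,Y_{k-p+1})$. The constant terms differ by $o_P(1)$.

The stacked process is $L^4$-$m$-approximable. Its sample and population covariance operators therefore differ by $O_P(n^{-1/2})$ in Hilbert–Schmidt norm (Hörmann and Kokoszka, 2010, Theorem 3.1). It follows that the linear and quadratic terms differ by $O_P(n^{-1/2}\mu_n^{-1})=o_P(1)$, uniformly on $\mathcal A_n$. This proves the first assertion.

Now fix $d$ such that the $d$th eigenvalue of $C$ exceeds the next one, and let $\Pi_d$ project onto the first $d$ eigenfunctions. With probability tending to one, $(1,d)\in\mathcal A_n$, and
$$\mathrm{fFPE}(1,d)\le E\|Y_1-\Pi_d\Psi\Pi_dY_0\|^2+o_P(1).$$
The expectation tends to $\sigma^2$ as $d$ increases to the rank of $C$, which may be infinite. Since $\mathrm{MSE}\ge\sigma^2$ for every pair, the second assertion follows from the first. ∎

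## References

Aue, A., Dubart Norinho, D. and Hörmann, S. (2015). On the prediction of stationary functional time series. *Journal of the American Statistical Association* 110, 378–392. arXiv:1208.2892.

Aue, A. and Klepsch, J. (2017). Estimating functional time series by moving average model fitting. arXiv:1701.00770.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer, New York.

Forni, M., Gambetti, L., Lippi, M. and Sala, L. (2023). Common component structural VARs. CEPR Discussion Paper 15529, revised version.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36, 454–456.

Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scandinavian Journal of Statistics* 42, 43–62.

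Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Annals of Statistics* 38, 1845–1884.

Hörmann, S. and Nisol, G. (2021). Prediction of singular VARs and an application to generalized dynamic factor models. *Journal of Time Series Analysis* 42, 295–313.

Jiao, S., Aue, A. and Ombao, H. (2019). Functional time series prediction under partial observation of the future curve. arXiv:1906.00281.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica* 89, 591–614.

Otto, S. and Salish, N. (2026). Approximate factor models for functional time series. arXiv:2201.02532, revised version.

Paparoditis, E. (2018). Sieve bootstrap for functional time series. *Annals of Statistics* 46, 3510–3538.
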